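# An Analysis of Linear Classifiers under Label Shift: Power Family Connections and the Price of Not Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic models come with a simple recipe for a change in the class proportions: keep the weights and move the intercepts. The recipe is exact when the class conditionals form an exponential family. In this paper, we ask what remains true if one only knows that linear classifiers work well, i.e., that for each class prior $\pi$ some linear classifier, retrained for that prior, is within $\varepsilon$ of the Bayes error. We present two results for $k\ge4$ smooth, overlapping classes and priors of bounded imbalance. First, we show that retraining gains little. There are fixed affine scores $v_y$ and one exponent $\tau$ such that the rule $\arg\max_y \pi_y^{\tau}v_y(x)$ is within $O(k\varepsilon)$ of the Bayes error for all priors at once. The constant is independent of the dimension, and neither a parametric form nor a margin condition is assumed. Second, we show that the logistic recipe can be exponentially worse. For tails no lighter than Gaussian its excess error is $O(k/\log(1/\varepsilon))$, and the logarithm cannot be improved. We also show that the first result fails for three classes.

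## 1 Introduction

Linear classifiers are the last stage of a large share of prediction systems, from logistic regression to deep networks with a frozen representation. Their usual justification is generative. Banerjee [3] showed that the posterior log-odds are affine exactly when the class conditionals lie in one exponential family, with an arbitrary base measure. Such a model has two attractive properties. A linear classifier is Bayes optimal under every class prior, and one passes from one prior to another by adding log-priors to the intercepts [2, 16].

In practice, however, one does not observe that the log-odds are affine. At best, one observes that linear classifiers are nearly optimal, and that they remain so when they are retrained for other class proportions. On its face this is a much weaker property. Each prior may have its own classifier, and the decision boundaries may turn as well as move. To our knowledge, it has not been determined what structure this property forces.

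The question has a practical side. When the class proportions change, one can retrain the linear classifier [10], add log-priors to its scores [14], or multiply its scores by a power of the priors [11]. Menon et al. [14] showed that the additive correction is consistent when it is applied to the true log-posteriors, and that the multiplicative one is not. Hasegawa and Sato [8] justified the multiplicative correction as an approximation under neural collapse. Neither analysis compares a correction with retraining when the form of the model is unknown.

In this paper, we make that comparison. Let $\varepsilon_{\rm lin}$, $\varepsilon_{\rm pow}$ and $\varepsilon_{\log}$ denote the worst excess error over priors of, respectively, retraining, the best multiplicative scheme and the best logistic scheme. Under the regularity conditions of Section 2, our first main result is
$$\varepsilon_{\rm pow}\le Ck\,\varepsilon_{\rm lin},$$
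where $C$ depends on neither the dimension nor the number $k$ of classes. The range of priors on the right is slightly larger than on the left, and the two ranges can be taken equal under a standard margin condition. Thus, near-optimal classifiers trained separately for a continuum of priors must approximately follow one formula. That formula is the Bayes rule of a *power family*.

Our second main result concerns the logistic scheme. For tails no lighter than Gaussian,
$$\varepsilon_{\log}\le \frac{Ck}{\log(1/\varepsilon_{\rm lin})},$$
and the dependence on $\varepsilon_{\rm lin}$ is optimal. Hence the success of linear classifiers does force the log-odds to be nearly affine, but only at a logarithmic rate.

Section 2 gives the definitions and assumptions. We prove the first result in Section 3 and the second in Section 4. Section 5 shows that four classes are necessary and traces the origins of the ideas in the proof. Section 6 concludes.

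## 2 Background

Throughout, $P_1,\dots,P_k$ are class conditional distributions on $\mathbb R^d$, $d\ge2$, with densities $p_1,\dots,p_k$. We write $u_{ij}=\log(p_i/p_j)$, with $u_{ij}=0$ where both densities vanish. For an affine function $w(x)=\langle a,x\rangle+b$, we put $\nabla w=a$ and $\|w\|^2=|a|^2+b^2$.

### 2.1 Exponential and Power Families.

The conditionals belong to an exponential family if $p_y=\exp(v_y)\,p_0$ with affine $v_y$. The Bayes rule under the prior $\pi$ then maximizes $v_y(x)+\log\pi_y$.

They belong to a *power family* with exponent $\tau\ne0$ if $p_y=(\tau v_y)^{1/\tau}p_0$, where $v_y$ is affine and $\tau v_y>0$ wherever $p_0>0$. These are the $q$-exponential or $\lambda$-exponential families [17] with a common support. Since $z\mapsto z^\tau/\tau$ is increasing, their Bayes rule maximizes $\pi_y^\tau v_y(x)$. Replacing $v_y$ by $v_y+1/\tau$ and letting $\tau\to0$ gives back the exponential family. A non-constant affine function changes sign, so no power family of distinct distributions has support $\mathbb R^d$.

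### 2.2 Linear Machines under Label Shift.

A *task* $(S,t)$ consists of a set $S$ of at least two classes and a prior $\pi_y\propto e^{t_y}$ on $S$. Its *imbalance* is $\max_y t_y-\min_y t_y$. The excess error of a classifier $h:\mathbb R^d\to S$ over the Bayes rule is
$$\mathcal E(h)=\int\Big(\max_{y\in S}\pi_yp_y(x)-\pi_{h(x)}p_{h(x)}(x)\Big)dx, \tag{2.1}$$
and $h$ is *$\varepsilon$-optimal* if $\mathcal E(h)\le\varepsilon$.

A *linear machine* $W=(w_y)_{y\in S}$ is a list of affine functions. It predicts $W(x)=\arg\max_{y\in S}w_y(x)$, with ties going to the smallest label. We compare three ways of choosing a machine for each task.

- *Retraining* chooses the machine freely for each task.
- A *logistic scheme* fixes affine $v_1,\dots,v_k$ and uses $w_y=v_y+\log\pi_y$.
- A *power scheme* fixes affine $v_1,\dots,v_k$ and $\tau\neq0$, and uses $w_y=\pi_y^\tau v_y$. The $v_y$ may change sign.

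Let $\varepsilon_{\rm lin}(T)$ be the supremum of $\inf_W\mathcal E(W)$ over tasks of imbalance at most $T$. Let $\varepsilon_{\log}(T)$ and $\varepsilon_{\rm pow}(T)$ be the infimum, over logistic and power schemes respectively, of the supremum of the excess error over the same tasks. Both are at least $\varepsilon_{\rm lin}(T)$.

### 2.3 Regular Models.

Fix $T\ge1$, $K\ge1$ and $\kappa>0$, and let $\Lambda=e^{T+2}$. By a *marginal* we mean the orthogonal projection of some $P_y$ on a subspace of dimension at most four.

**Definition 1** The model is *regular* if $k\ge4$ and the following hold.

- **(A1)** Every marginal has a Lipschitz density $q$ with $q(z)+|\nabla q(z)|\le Ke^{-|z|/K}$ almost everywhere.
- **(A2)** Every marginal density is at least $1/K$ on some convex set of probability at least $1-\kappa/4$.
- **(A3)** For all distinct classes $i,j,l,m$, we have $P_m(p_i>\Lambda p_j>\Lambda^2p_l>\Lambda^3p_m)\ge\kappa$.

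Conditions on low-dimensional marginals such as (A1) and (A2) are common in the theory of learning half-spaces [5]. They hold with dimension-free constants whenever each class is a sub-exponential random vector plus independent spherical Gaussian noise.

Condition (A3) says that any four classes overlap enough for every ranking of their likelihoods to occur. For instance, it holds for Gaussians $N(\theta_y,\mathbb I)$ with bounded means, any four of which span a tetrahedron of volume bounded below. It also holds for all models sufficiently close to these in total variation. The number of classes can therefore be exponential in $d$.

The letters $c,C$ and the constants in $O(\cdot)$ denote positive numbers that depend only on $K,\kappa,T$. We write $a\asymp1$ for $c\le a\le C$. For affine functions, $O(\cdot)$ refers to the norm $\|\cdot\|$.

## 3 Linear Classifiers and Power Families

It is well understood that a good estimate of the posterior yields good classifiers [4]. Conversely, good classifiers for all priors can be combined into a good estimate of the posterior [12]. The latter reduction keeps a separate classifier for each prior, and does not relate their weights. In this section, we show that the weights are tied together.

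The reason is that the Bayes boundary between two classes depends only on the ratio of their priors. We first show that near-optimal machines inherit this property up to an error $O(\sqrt\varepsilon)$. It then follows that each score $w_y$ can be made a function of $t_y$ alone. Finally, adding a constant to all the $t_y$ does not change the task, and this identifies the function.

We work under the following hypothesis, for some $\varepsilon>0$.

> **(H)** The model is regular, and every task with two or four classes and imbalance at most $T+1$ has an $\varepsilon$-optimal linear machine.

Put $\delta=\sqrt\varepsilon$. Since excess errors are at most one, we may assume that $\delta$ is smaller than any given constant $c$.

### 3.1 Probabilities of Half-spaces.

**Lemma 1** *Let $P=P_y$, and let $g$ be affine with $\|g\|\le C$ and $|\nabla g|\ge c$.*

*(a) For affine $v$, $P(|g|\le|v|)=O(\|v\|)$. In particular, $g$ and $g+v$ differ in sign with probability $O(\|v\|)$.*

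*(b) For affine $v$, $P(g+v>0)+P(g-v>0)-2P(g>0)=O(\|v\|^2)$.*

*(c) Let $\|g\|=1$, and let $U$ be an intersection of two half-spaces such that $U\cap\{g>0\}$ and $U\cap\{g<0\}$ both have probability at least $\kappa/2$. Then every affine $h$ with $\|h\|=1$ satisfies $\|h-g\|\le C\,P(U\cap\{gh<0\})$.*

*Proof.* For (a) and (b), project on a plane containing $\nabla g$ and $\nabla v$. Choose orthonormal coordinates in which $g=\alpha z_1+\beta$ with $\alpha\ge c$, and $v=v_0+v_1z_1+v_2z_2$. We may assume $\|v\|\le\alpha/2$. For $|s|\le1$, the set $\{g+sv>0\}$ is
$$z_1>\zeta(s,z_2)=-\frac{\beta+sv_0+sv_2z_2}{\alpha+sv_1}.$$
Here $|\partial_s\zeta|\le C\|v\|(1+|z_2|)$ and $|\partial_s^2\zeta|\le C\|v\|^2(1+|z_2|)$. The set $\{|g|\le|v|\}$ lies between $\zeta(-1,\cdot)$ and $\zeta(1,\cdot)$, so (A1) gives (a). The derivative of $P(g+sv>0)$ in $s$ is $-\int q(\zeta,z_2)\,\partial_s\zeta\,dz_2$. By (A1) this is Lipschitz in $s$ with constant $O(\|v\|^2)$, which gives (b).

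For (c), project on the span of the four gradients involved, and let $Q$ be the convex set in (A2). The two convex sets $Q\cap U\cap\{\pm g>0\}$ have probability at least $\kappa/4$. By (A1), their parts within distance $C$ of the origin have volume at least $c$, and hence contain balls of radius $c$. By convexity, $Q\cap U$ contains a ball of radius $c$ whose center lies on $\{g=0\}$, within distance $C$ of the origin. The density is at least $1/K$ on this ball.

Mapping the ball to the unit ball changes the norms of affine functions by bounded factors. It therefore suffices to show that, in dimension at most four and for $\|h\|=1$,
$$\operatorname{vol}\{|z|<1: z_1h(z)<0\}\ge c\,\|h-z_1\|. \tag{3.2}$$
If $h$ is close to $z_1$, it is a positive multiple of $z_1+\xi(z')$, where $\xi$ is a small affine function of the other coordinates $z'$. The volume is then at least $\int_{|z'|<1/2}|\xi|\ge c\|\xi\|$. On the remaining compact set of $h$, the volume is continuous and positive. ∎

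### 3.2 Relationship for Two Classes.

**Lemma 2** *Let $h$ be $\varepsilon$-optimal for a task $(S,t)$ with $|S|\le4$ and imbalance at most $T+1$. Let $i,j,l\in S$ with $i\neq j$, and let $0<r\le1$. Then*

*(a) $P_l(h=i,\ u_{ij}+t_i-t_j\le-r)\le C\varepsilon/r$;*

*(b) $P_l(A)\le CP_i(A)+C\varepsilon$ for every measurable $A\subseteq\{h=i\}$.*

*Proof.* Let $M=\max_{y\in S}\pi_yp_y$, so that $M\ge cp_l$. On the event in (a), the integrand of (2.1) is at least $(1-e^{-r})M\ge crp_l$. For (b), split $A$ into two parts. Where $\pi_ip_i\le M/2$, the integrand is at least $cp_l$. Elsewhere, $p_l\le Cp_i$. ∎

For $i\ne j$ and $|s|\le T+1$, consider the task on $\{i,j\}$ with $t_i-t_j=s$. Choose an affine function $g_{ij}(s)$ of norm one such that predicting $i$ where it is positive is $\varepsilon$-optimal. We make the choices so that $g_{ji}(-s)=-g_{ij}(s)$. By Lemma 2(a),
$$(P_i+P_j)\big(|u_{ij}+s|\ge r,\ \operatorname{sign}g_{ij}(s)\ne\operatorname{sign}(u_{ij}+s)\big)\le C\varepsilon/r. \tag{3.3}$$

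**Lemma 3** *Let $i,j,l,m$ be distinct, and let $g_y=g_{iy}(s_y)$ for $y\in\{j,l,m\}$, with arbitrary $|s_y|\le T+1$. Then each of the eight sign patterns of $(g_j,g_l,g_m)$ has $P_i$-probability at least $\kappa/2$. Further, $\big|\sum_y\alpha_y\nabla g_y\big|\ge c|\alpha|$ for all $\alpha\in\mathbb R^3$.*

*Proof.* Given a pattern, rank the classes with a negative sign above $i$ and the others below $i$. The corresponding set in (A3) has $P_i$-probability at least $\kappa$. On that set, each $u_{iy}+s_y$ has the required sign and absolute value at least one. The first claim follows from (3.3).

In particular, each $g_y$ takes both signs with probability at least $\kappa/2$. By (A1) its zero set is within distance $C$ of the origin, so $|\nabla g_y|\ge c$.

Now let $|\alpha|=1$ and write $\sum_y\alpha_yg_y=\langle e,x\rangle+\beta$. Changing the sign of $\alpha$ if needed, assume $\beta\le0$. Pick $y^*$ with $|\alpha_{y^*}|\ge1/2$. On a pattern where all $\alpha_yg_y\ge0$, we have $|g_{y^*}|\le2|\langle e,x\rangle|$. Lemma 1(a) gives $\kappa/2\le C|e|$. ∎

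We use two consequences of Lemma 3 repeatedly. In both, $i,j,l$ are distinct classes and the arguments $s$ of the $g$'s are arbitrary.

**Two lines fix a point.** Suppose $w$ and $w'$ are both within $O(\delta)$ of a line with direction $g_{ij}$, and both within $O(\delta)$ of a line with direction $g_{il}$. Then $w=w'+O(\delta)$. Indeed, $w-w'=\alpha g_{ij}+O(\delta)=\alpha'g_{il}+O(\delta)$, which forces $\alpha=O(\delta)$.

**Triangles have comparable sides.** Suppose the three sides of a triangle $w_i,w_j,w_l$ have unit directions within $O(\delta)$ of $g_{ij},g_{il},g_{jl}$. Then their lengths agree up to constant factors. Indeed, $\|w_j-w_l\|\ge c(\|w_i-w_j\|+\|w_i-w_l\|)$, and the same holds at the other two vertices.

### 3.3 Relationship for Four Classes.

Next, we compare a machine on four classes with the two-class rules.

**Lemma 4** *With the notation of Lemma 3, let $W$ be a linear machine on $\{i,j,l,m\}$ such that*
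$$P_i(W=i,\ g_j<0)+\sum_{y\in\{j,l,m\}}P_i(W=y,\ g_y>0)=O(\delta).$$
*Then $w_i\ne w_j$ and $(w_i-w_j)/\|w_i-w_j\|=g_j+O(\delta)$.*

*Proof.* Let $U=\{g_l>0,g_m>0\}$. Outside a set of $P_i$-probability $O(\delta)$, the machine predicts $i$ on $U\cap\{g_j>0\}$ and $j$ on $U\cap\{g_j<0\}$. Both sets have probability at least $\kappa/2$ by Lemma 3. So both labels are predicted somewhere, and $w_i\ne w_j$. Further, $w_i-w_j$ and $g_j$ have opposite signs on a subset of $U$ of probability $O(\delta)$. Now apply Lemma 1(c). ∎

To verify the hypothesis of Lemma 4, we have to control near-ties. Define
$$\mu_{ij}(s)=(P_i+P_j)(|u_{ij}+s|\le4\delta)=\mu_{ji}(-s).$$
Let $W$ be $\varepsilon$-optimal for a four-class task $(S,t)$ covered by (H), and let $|s|\le T+1$ with $|s-(t_i-t_j)|\le3\delta$. Then for every $l\in S$,
$$P_l\big(W=i,\ g_{ij}(s)<0\big)\le C\big(\delta+\mu_{ij}(s)\big). \tag{3.4}$$
To see this, note that by Lemma 2(b) it suffices to take $l=i$. The part of the event where $u_{ij}+s<-4\delta$ has probability $O(\delta)$ by Lemma 2(a). The part where $u_{ij}+s>4\delta$ has probability $O(\delta)$ by (3.3). The rest has probability at most $\mu_{ij}(s)$.

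A bound on $\mu_{ij}$ is usually imposed as a margin condition [13]. Here it follows from (H), because five of the six boundaries of a machine determine the sixth.

**Lemma 5** *For all $i\ne j$ and $|s|\le T$, we have $\mu_{ij}(s)=O(\delta)$.*

*Proof.* Take $(i,j)=(1,2)$. Since an interval of length $8\delta$ is covered by four of length $2\delta$, it suffices to show that $(P_1+P_2)(|u_{12}+s|\le\delta)=O(\delta)$ whenever $|s|\le T+1/2$.

Put $t_1=s/2$ and $t_2=-s/2$. For every pair of classes, $\int\mu_{ab}(r)\,dr\le16\delta$. By averaging, we can choose $t_3,t_4\in[-1/4,1/4]$ such that $\mu_{ab}(t_a-t_b)\le160\delta$ for the five pairs in $\{1,2,3,4\}$ other than $\{1,2\}$. For these pairs, write $g_{ab}=g_{ab}(t_a-t_b)$.

Let $W^+$ and $W^-$ be $\varepsilon$-optimal for the tasks obtained from $t$ by replacing $t_1$ with $t_1+3\delta$ and $t_1-3\delta$. Apply (3.4) and Lemma 4 with $i=3$ and with $i=4$. In both machines, each of the five differences $w_a-w_b$ has unit direction $g_{ab}+O(\delta)$.

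Adding a common function to the scores, or multiplying them by a positive number, does not change a machine. So normalize $w^\pm_3=0$ and $\|w_4^\pm\|=1$, which gives $w_4^\pm=g_{43}+O(\delta)$. The five differences have length $\asymp1$, since triangles have comparable sides. Since two lines fix a point, $w_y^+=w_y^-+O(\delta)$ for all $y$. By Lemma 3, all six differences have gradients of length at least $c$. Lemma 1(a) now gives
$$P_1(W^+\ne W^-)=O(\delta). \tag{3.5}$$

Let $s'$ be either of $s\pm2\delta$, and let $g=g_{12}(s')$. At every point, $u_{12}+s-3\delta\le-\delta/2$ or $u_{12}+s'\ge\delta/2$. Lemma 2(a) and (3.3) therefore give $P_1(W^-=1,\ g<0)=O(\delta)$. In the same way $P_1(W^+=2,\ g>0)=O(\delta)$, and by (3.5) we may replace $W^+$ with $W^-$ here. Together with (3.4) for the pairs $\{1,3\}$ and $\{1,4\}$, this verifies the hypothesis of Lemma 4 for $W^-$, the class $i=1$, and the functions $g,g_{13},g_{14}$.

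Hence $g_{12}(s+2\delta)$ and $g_{12}(s-2\delta)$ are both within $O(\delta)$ of the direction of $w_1^--w_2^-$. By Lemma 1(a), they differ in sign on a set of $(P_1+P_2)$-measure $O(\delta)$. By (3.3), they do differ in sign on all of $\{|u_{12}+s|\le\delta\}$ except a set of measure $O(\delta)$. The claim follows. ∎

### 3.4 Relationship for All Classes.

We need one more fact, a stability estimate in the spirit of Hyers [9]. Let $\phi_\tau(t)=(e^{\tau t}-1)/\tau$, with $\phi_0(t)=t$.

**Lemma 6** *Let $e^{|\tau|T}\le C$. Let $h$ be a bounded map from $[0,T]$ to a normed space such that*
$$h(t+s)=e^{\tau s}h(t)+h(s)+O(\delta)\qquad(s,t\ge0,\ s+t\le T).$$
*Then $h(t)=\phi_\tau(t)\,h(T)/\phi_\tau(T)+O(\delta)$.*

*Proof.* The function $\phi_\tau$ satisfies the equation exactly, so after a subtraction we may assume $h(T)=0$. For $t\le T/2$, we have $(1+e^{\tau t})h(t)=h(2t)+O(\delta)$. For $t>T/2$, put $r=T-t$. Then
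$$0=e^{\tau t}h(r)+h(t)+O(\delta),\qquad h(t)=e^{\tau(t-r)}h(r)+h(t-r)+O(\delta).$$
Eliminating $h(r)$ gives $(1+e^{-\tau r})h(t)=h(t-r)+O(\delta)$. The two cases together yield $(1+e^{-|\tau|T})\sup\|h\|\le\sup\|h\|+O(\delta)$, so $\sup\|h\|=O(\delta)$. ∎

We can now state the first main result.

**Theorem 1** *Under (H), there is a power scheme whose excess error on every task $(S,t)$ of imbalance at most $T$ is at most $C(|S|-1)\varepsilon$. Hence every regular model satisfies*
$$\varepsilon_{\rm lin}(T)\le\varepsilon_{\rm pow}(T)\le Ck\,\varepsilon_{\rm lin}(T+1),$$
*where $C$ depends only on $K,\kappa,T$. If, in addition, $(P_i+P_j)(|u_{ij}+s|\le r)\le Kr$ for all $i\ne j$, $r>0$ and $|s|\le T$, then $T+1$ can be replaced by $T$.*

*Proof.* A *node* is a pair $(y,t)$ consisting of a class and a number $t\in[0,T]$. A *placement* $F$ assigns affine functions to some nodes. It *aligns* two nodes $(i,t)$ and $(j,t')$ of different classes if
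$$F(i,t)-F(j,t')=\lambda\,g_{ij}(t-t')+O(\delta)\quad\text{for some }\lambda\asymp1.$$
The constants in this definition grow from one step below to the next. Each pair of nodes is reached in a bounded number of steps, so the constants do not depend on $k$.

First, we show that any four nodes of distinct classes have a placement aligning all six pairs. Take an $\varepsilon$-optimal machine for the task they define. By (3.4) and Lemmas 4 and 5, its six differences have the right directions up to $O(\delta)$. Their lengths are comparable, so after scaling they are all $\asymp1$. We call this a *local placement*.

Maps $w\mapsto aw+b$, with a scalar $a\asymp1$ and an affine function $b$, preserve alignment. If two placements both align the nodes $A,B$, such a map makes them agree at $A$ and $B$ up to $O(\delta)$. If both also align a node $N$ of a third class with $A$ and $B$, they then agree at $N$ up to $O(\delta)$, since two lines fix a point. Comparing with a local placement, we obtain a *completion rule*: if $A,B,N,N'$ have distinct classes and a placement aligns the five pairs other than $N,N'$, then it aligns $N,N'$ as well.

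Next, we build one placement $F$ of all the nodes. Place the four *base nodes* $(1,0),\dots,(4,0)$ by a local placement with $F(1,0)=0$ and $\|F(2,0)\|=1$. For any other node $N$, choose two base nodes $A,B$ whose classes differ from that of $N$. Take a local placement containing $A,B,N$, match it to $F$ at $A$ and $B$, and let $F(N)$ be its value at $N$.

By the completion rule, $F$ aligns $N$ with every base node of a different class. Now take any two nodes of different classes. There are two base nodes whose classes differ from both, so the completion rule applies once more. Hence $F$ aligns all pairs of nodes of different classes. In particular, $\|F\|\le C$ at every node.

Now we identify $F$. Fix $s\in[0,T]$. Alignment depends only on the differences $t-t'$. So $(y,t)\mapsto F(y,t+s)$, defined for $t\le T-s$, also aligns all pairs. Put
$$z(s)=F(1,s),\qquad a(s)=\|F(2,s)-F(1,s)\|\asymp1.$$
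The shifted placement agrees with $a(s)F+z(s)$ at $(1,0)$ and $(2,0)$ up to $O(\delta)$. It therefore agrees at all nodes of classes $y\ge3$. Using $(3,0)$ and $(4,0)$, it then agrees at the nodes of classes 1 and 2 as well. Thus
$$F(y,t+s)=a(s)F(y,t)+z(s)+O(\delta)\qquad(s,t\ge0,\ s+t\le T). \tag{3.6}$$

Subtracting the case $y=1$ from the case $y=2$ and taking norms gives $a(t+s)=a(s)a(t)+O(\delta)$. Apply Lemma 6 with exponent zero to $\log a$. We get $a(s)=e^{\tau s}+O(\delta)$, where $\tau=T^{-1}\log a(T)$. With this $\tau$, the case $y=1$ of (3.6) is the hypothesis of Lemma 6 for $z$. So $z(s)=\phi_\tau(s)w_0+O(\delta)$, where $w_0=z(T)/\phi_\tau(T)$. Writing $w_y=F(y,0)$ and setting $t=0$ in (3.6), we obtain
$$F(y,s)=\hat w_y(s)+O(\delta),\qquad \hat w_y(s)=e^{\tau s}w_y+\phi_\tau(s)\,w_0. \tag{3.7}$$
If $\tau=0$, replace it by $\delta$, which preserves (3.7). Put $v_y=w_y+w_0/\tau$, so that $\hat w_y(s)=e^{\tau s}v_y-w_0/\tau$. The last term is common to all classes. Hence the machine $(\hat w_y(t_y))_{y\in S}$ makes the same predictions as the power scheme $(\pi_y^\tau v_y)_{y\in S}$.

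Finally, we bound its excess error. Take a task of imbalance at most $T$, and shift $t$ so that $t\in[0,T]^S$. For $i,j\in S$, let $g=g_{ij}(t_i-t_j)$. By alignment and (3.7), $\hat w_i(t_i)-\hat w_j(t_j)$ is a positive multiple of $g+v$ for some $v=O(\delta)$. Let $\mathcal E_{ij}$ denote the excess error on the two-class task with prior proportional to $(\pi_i,\pi_j)$. By Lemma 1(b),
$$\mathcal E_{ij}(g+v)\le\mathcal E_{ij}(g+v)+\mathcal E_{ij}(g-v)\le2\mathcal E_{ij}(g)+C\|v\|^2, \tag{3.8}$$
and the right side is $O(\varepsilon)$.

Suppose the scheme predicts $i$ at a point where the Bayes rule predicts $j$. Outside a null set, its rule for the pair $\{i,j\}$ also predicts $i$ there, and pays the same amount $\pi_jp_j-\pi_ip_i$ before normalization. The excess error is therefore at most
$$\sum_{\{i,j\}\subseteq S}(\pi_i+\pi_j)\,C\varepsilon=C(|S|-1)\varepsilon.$$
Letting $\varepsilon$ decrease to $\varepsilon_{\rm lin}(T+1)$ gives the displayed inequality. Tasks of imbalance above $T$ were needed only in Lemma 5, which is immediate under the margin condition. ∎

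The proof is constructive, and $2k+1$ two-class rules suffice to build the scheme. Set $w_1=0$ and $w_2=g_{21}(0)$. For $y\ge3$, let $w_y$ be the least-squares intersection of the lines $w_1+\mathbb R\,g_{y1}(0)$ and $w_2+\mathbb R\,g_{y2}(0)$. For $y=1,2$, locate $F(y,T)$ in the same way from $w_3+\mathbb R\,g_{y3}(T)$ and $w_4+\mathbb R\,g_{y4}(T)$. These two points give $a(T)$ and $z(T)$, and hence $\tau$ and $w_0$. Since two lines fix a point, every quantity in (3.7) is recovered up to $O(\delta)$.

The resulting guarantee holds for each task separately. It therefore applies to any sequence of priors of imbalance at most $T$, including an adversarial one, with no further training.

## 4 Performance of Logistic Models under Label Shift

A logistic scheme is the special case of (3.7) in which $\tau=0$ and $w_0$ is a positive constant. Its boundaries move in parallel, while those of a power scheme turn about a pivot. On the far side of the pivot, a power scheme predicts a class less often as its prior grows, which no Bayes rule does. If the data have full support, the pivot must therefore be remote. In this section, we determine exactly what this implies for logistic models.

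We assume that every two-dimensional marginal density satisfies
$$q(z)\ge K^{-1}e^{-K|z|^2}. \tag{4.9}$$
Let $[\,\cdot\,]_T$ denote clipping to the interval $[-T,T]$.

**Theorem 2** *Assume (H) with $\varepsilon<1/2$, and (4.9). Then there is a logistic scheme $v_1,\dots,v_k$ whose excess error on every task $(S,t)$ of imbalance at most $T$ is at most $C(|S|-1)/\log(1/\varepsilon)$. Further, for all $i\ne j$,*
$$E_{P_i}\big|[u_{ij}]_T-[v_i-v_j]_T\big|\le \frac{C}{\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* We may assume that $\varepsilon$ is small. Put $\gamma=(\log(1/\varepsilon))^{-1/2}\ge\delta$. At every point, $u_{ij}\le-1/2$ or $u_{ij}+T\ge1/2$. So (3.3) gives
$$P_i\big(g_{ij}(0)>0>g_{ij}(T)\big)\le C\varepsilon. \tag{4.10}$$

Up to positive factors, these two functions are $\langle n,x\rangle+b$ and $\langle n',x\rangle+b'$, with unit vectors $n,n'$ and $|b|,|b'|\le C$. Suppose $\rho=|n-n'|>0$, and let $x_0=L(n-n')/\rho^2$. Then $\langle n,x_0\rangle=L/2$, $\langle n',x_0\rangle=-L/2$ and $|x_0|=L/\rho$. In a plane containing $n$ and $n'$, the event in (4.10) contains the unit disc around $x_0$, provided the constant $L$ is large enough. By (4.9), $ce^{-C/\rho^2}\le C\varepsilon$. Hence $|n-n'|=O(\gamma)$.

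Write (3.7) as $\hat w_i(t)=w_i+\phi_\tau(t)\,r_i$, where $r_i=\tau w_i+w_0$. By alignment and the bound on $|n-n'|$, both $\nabla(w_i-w_j)$ and $\nabla(w_i-w_j)+\phi_\tau(T)\nabla r_i$ are within $O(\gamma)$ of the line $\mathbb R\,\nabla g_{ij}(0)$. Then so is $\nabla r_i$. Using two different classes $j$ and Lemma 3, we get $\nabla r_i=O(\gamma)$.

Since $r_2-r_1=\tau(w_2-w_1)$ and $|\nabla(w_2-w_1)|\ge c$, it follows that $\tau=O(\gamma)$. Also $r_1=w_0$, so $w_0=\beta+O(\gamma)$ for a number $\beta$ with $|\beta|\le C$. Therefore
$$F(y,t)=w_y+\beta t+O(\gamma). \tag{4.11}$$

By (4.10), (4.11) and Lemma 1(a), the slab $\{0<w_1-w_2<-\beta T\}$ has $P_1$-probability $O(\gamma)$. If $\beta<0$, its probability is at least $c|\beta|$ by (4.9). Hence $\beta\ge-C\gamma$, and (4.11) remains true with $\beta$ replaced by $\beta'=\max(\beta,\gamma)>0$.

Set $v_y=w_y/\beta'$. For $|s|\le T$, the function $v_i-v_j+s$ is a positive multiple of $g_{ij}(s)+O(\gamma)$. By (3.8), its excess error on the two-class task is $O(\gamma^2)$. Summing over pairs as before proves the first claim.

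By (3.3), Lemma 5 and Lemma 1(a), the signs of $u_{ij}+s$ and $v_i-v_j+s$ differ with $P_i$-probability $O(\gamma)$. Integrating over $s\in[-T,T]$ proves the second claim. ∎

The characterization in [3] starts from affine log-odds. Theorem 2 derives nearly affine log-odds from classification accuracy alone. The next result shows that the slow rate for the excess error is unavoidable.

**Theorem 3** *For every $T\ge1$ there are $K,\kappa,c>0$ with the following property. For all small $\varepsilon$, there is a regular model with $d=3$ and $k=4$, satisfying (4.9), in which one power scheme is $\varepsilon$-optimal for every task, while*
$$\varepsilon_{\log}(T)\ge \frac{c}{\log(1/\varepsilon)}.$$

*Proof.* Let $\theta_1,\dots,\theta_4$ be unit vectors forming a regular tetrahedron, and let $R=\sqrt{10\log(1/\varepsilon)}$. Define $G(r)=R\log(1+r/R)$ for $|r|\le R/2$, and extend $G$ to $\mathbb R$ by its tangent lines. Put
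$$p_y(x)=Z^{-1}\exp\big(-|x|^2/2+G(\langle\theta_y,x\rangle)\big).$$
By symmetry, $Z$ does not depend on $y$.

As $R\to\infty$, $G(r)\to r$ locally uniformly. So each set in (A3) contains a fixed ball, and (A3) holds with $\kappa$ independent of $R$. Since $G(0)=0$ and $2/3\le G'\le2$, conditions (A1), (A2) and (4.9) hold with $K$ independent of $R$.

On $\{|x|\le R/2\}$, the Bayes rule for any task maximizes $\pi_y^{1/R}(R+\langle\theta_y,x\rangle)$. The excess error of this power scheme is at most $\max_yP_y(|x|>R/2)$. For large $R$, this is at most $e^{-R^2/10}=\varepsilon$.

Consider now the task on $\{1,2\}$ with $t_1-t_2=s\in\{0,T\}$. On $\{|x|\le R/2\}$, its Bayes rule is the sign of
$$b_s(x)=e^{s/R}(R+\langle\theta_1,x\rangle)-(R+\langle\theta_2,x\rangle).$$
Take a unit ball centered on $\{b_s=0\}$ within distance $C$ of the origin. On this ball, $|\pi_1p_1-\pi_2p_2|\ge c|b_s|$. Let $h$ be a unit affine function at distance $\rho$ from $b_s/\|b_s\|$. By (3.2), it has the wrong sign on a part of the ball of volume at least $c\rho$. On at least half of that part, $|b_s|\ge c\rho$ for a smaller $c$. So the excess error of $h$ is at least $c\rho^2$.

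The gradients $\theta_1-\theta_2$ and $e^{T/R}\theta_1-\theta_2$ of $b_0$ and $b_T$ make an angle of at least $c/R$. A logistic scheme uses the same gradient for both tasks. Hence $\rho\ge c/R$ on one of them, and its excess error there is at least $c/R^2$. ∎

Without (4.9), there is no guarantee for logistic schemes at all. Fix a large $R$, multiply the densities above by a smooth radial cutoff supported in $\{|x|\le R/2\}$, and renormalize. The same argument then gives $\varepsilon_{\rm lin}=0<\varepsilon_{\log}$.

These results are compatible with those of Menon et al. [14], who apply both corrections to scores fitted as log-posteriors. Adding a common affine function to all scores has no effect on a logistic scheme, but it changes a power scheme. Theorem 1 chooses this common function, namely $w_0/\tau$, together with $\tau$. With that freedom, rescaling is always competitive with retraining in a regular model, and moving the intercepts is not.

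## 5 Discussion

### 5.1 Three Classes.

The completion rule needs four classes, and so does Theorem 1 itself. The example below uses a classical configuration of Graf and Sauer [7], formed by the tangents of a parabola and a family of parallel lines.

**Theorem 4** *For every $T\ge1$ there is a model with $d=2$ and $k=3$ that satisfies (A1), (A2) and the three-class analogue of (A3) for some $K,\kappa$, and has $\varepsilon_{\rm lin}(T+1)=0<\varepsilon_{\rm pow}(T)$.*

*Proof.* Let $\Omega$ be the open disc of radius $L$ around the origin. If $R$ is large compared with $L$, the equations
$$x_1=a+b,\qquad x_2=b-a+ab/R$$
define smooth functions $a(x),b(x)$ near the closure of $\Omega$. They are $C^1$-close to $(x_1-x_2)/2$ and $(x_1+x_2)/2$.

Let $p_0\le e^{-|x|^2/2}$ be smooth, positive exactly on $\Omega$, and equal to $e^{-|x|^2/2}$ on the unit disc. Take $p_1\propto e^{a}p_0$, $p_2\propto e^{-b}p_0$ and $p_3\propto p_0$. The normalizing constants are bounded above and below independently of $L$. So for large $L$, all six rankings occur with the factor $\Lambda$, and every three-class task of imbalance at most $T+1$ has a three-way tie at some $x_0\in\Omega$. Conditions (A1) and (A2) hold for large $K$.

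Up to additive constants, the three log-odds are $a$, $b$ and $a+b=x_1$. For a number $\alpha$, direct substitution gives
$$(1+\alpha/R)x_1-x_2-2\alpha-\alpha^2/R=(a-\alpha)\big(2+(\alpha-b)/R\big), \tag{5.12}$$
$$(1-\alpha/R)x_1+x_2-2\alpha+\alpha^2/R=(b-\alpha)\big(2+(a-\alpha)/R\big).$$
For the relevant $\alpha$, the last factors are positive on $\Omega$. Hence all two-class Bayes rules are half-planes. For a three-class task, the machine $w_y(x)=\langle\nabla\log p_y(x_0),x-x_0\rangle$ reproduces all three of them. So $\varepsilon_{\rm lin}(T+1)=0$.

The rules of a power scheme for the pair $\{1,3\}$ all lie in the span of $v_1$ and $v_3$. On the other hand, the left side of (5.12) is
$$(x_1-x_2)+\alpha\,(x_1/R-2)-\alpha^2/R,$$
and any three distinct values of $\alpha$ give linearly independent affine functions. Fix three values that come from tasks of imbalance at most $T$. There is $\rho>0$ such that every two-dimensional subspace is at distance at least $\rho$ from one of the three normalized functions. As in the proof of Theorem 3, the excess error on that task is at least a positive multiple of $\rho^2$, uniformly over power schemes. ∎

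### 5.2 The Choice-Theoretic Viewpoint.

Several steps of our argument have exact counterparts in other fields. Condition (A3) is a quantitative form of the diversity axiom of Gilboa and Schmeidler [6]. They use rankings of four alternatives to combine pairwise separating hyperplanes into one linear representation. Our placement $F$ is a stable version of that construction, carried out for all priors at once.

The fact that raising the relative prior of a class can only favor it is the monotonicity condition in Roberts' characterization of affine maximizers [15]. The error-free version of (3.6) is the classical functional equation behind the power means [1]. Its solutions are one-parameter groups of translations or of dilations. Translations give additive corrections and dilations give multiplicative ones, which explains why no third kind of correction appears.

What the present analysis adds is that small excess error alone implies these axioms approximately, with enough precision to give a bound linear in $\varepsilon$ and free of the dimension.

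## 6 Conclusion

Exponential families describe the models in which logistic regression is exactly right. We have studied the larger class of models in which linear classifiers are nearly optimal under label shift. For regular models, one set of scores rescaled by a power of the prior is within a factor $O(k)$ of retraining, in any dimension. This holds even for data with full support, where no exact power family exists. The logistic correction is only guaranteed a logarithmic rate, and that rate is attained.

Our analysis leaves several questions open. The factor $k$ comes from a sum over pairs, and we do not know whether it is needed. Our constants deteriorate as the imbalance grows or the classes separate. The results concern population errors and take near-optimal half-spaces as given, so the design of efficient training methods for power schemes remains to be studied. Finally, (A3) fails for label sequences with independent emissions, where $p_{00}\,p_{11}=p_{01}\,p_{10}$. An extension to conditional random fields will need a different argument.
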